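\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pset}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Plo}{\underline{P}}
\newcommand{\Pup}{\overline{P}}
\newcommand{\TV}{\mathrm{TV}}

\title{\LARGE \bf
Sample-Efficient Policy Search in Arbitrary State Spaces\\ Using Bounded Uncertainty Models
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
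In a large state space, finding the best policy in a given class by reinforcement learning (RL) can take a number of episodes that is exponential in the horizon. An approximate model avoids this cost, but standard guarantees then lose value in proportion to the model error. We show that a coarse model set suffices for arbitrary accuracy. Specifically, suppose that the transition kernel lies between known lower and upper bounds whose ratio is at most a constant $\lambda$, and that the lower bound has rank $d$. With $A$ actions, discount factor $\gamma$ and horizon $H=1/(1-\gamma)$, we find an $\epsilon$-optimal member of any finite policy class $\Pi$ from $\tilde O((d+\log|\Pi|)(H\sqrt d/\epsilon)^\alpha)$ episodes, where $\alpha=\log(A/\rho^2)/\log(1/(\gamma\rho))$ and $\rho=(\lambda-1)/(\lambda+1)$. The state space is arbitrary, and no realizability, smoothness or mixing is assumed. A lower bound shows that the exponent $\alpha$ is optimal. The method extends to other model sets. In particular, for total variation balls around a linear MDP, the sample complexity is polynomial for every radius below $1/2$ and exponential at radius $1/2$.
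\end{abstract}

\section{INTRODUCTION}
Reinforcement learning (RL) in a large or continuous state space is often posed as policy search: the designer fixes a class $\Pi$ of controllers and asks for its best member. In supervised learning, the corresponding task takes about $\log|\Pi|/\epsilon^2$ samples. In RL, the general bound has an additional factor that is exponential in the horizon~\cite{Kearns1999}, and this factor cannot be removed without further information~\cite{Jia2023,KLS2025}.

Prior model knowledge is a natural source of such information. Van Hulst, Heemels and Antunes~\cite{Hulst2025} guide exploration with a set of models that contains the true system, such as a bounded-parameter MDP (BMDP)~\cite{Givan2000}, and prove convergence in finite spaces. They leave two problems open: to quantify the sample complexity, and to treat infinite spaces. For the latter they suggest a finite abstraction, which must be refined as the required accuracy increases. The underlying question is how accurate prior knowledge has to be before it makes learning efficient.

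We show that accuracy up to any constant factor is enough. Suppose that the true kernel satisfies $\Plo\le P\le\Pup$ for known bounds with $\Pup\le\lambda\Plo$, and that $\Plo$ has rank $d$. For example, $\Plo$ may be constant on each of $d$ cells. Let $\rho=(\lambda-1)/(\lambda+1)$ be the relative half-width of the intervals. With $A$ actions and horizon $H=1/(1-\gamma)$, an $\epsilon$-optimal member of $\Pi$ can be found from
\begin{equation}\label{eq:headline}
    \tilde O\Big((d+\log|\Pi|)\big(H\sqrt d/\epsilon\big)^{\alpha}\Big)
\end{equation}
episodes, where
\begin{equation}\label{eq:alpha}
    \alpha=\frac{\log(A/\rho^2)}{\log(1/(\gamma\rho))}
    =2+\frac{\log(\gamma^2A)}{\log(1/(\gamma\rho))}.
\end{equation}
The model set stays fixed as $\epsilon\to0$. Its width determines the exponent and places no limit on the attainable accuracy. For instance, with two actions and transition probabilities known to within a factor of three, $\alpha\le3$ however long the horizon is. Inside the intervals, the true kernel may have infinite rank and may depend on the state in any measurable way.

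This result connects agnostic policy learning with RL under model misspecification. We review both areas and then the origin of our tools.

In agnostic policy learning, $\Pi$ need not contain an optimal policy and no value function class is assumed to be correct. Known polynomial bounds restrict the policy class~\cite{Jia2023}, or treat block MDPs with two kinds of resets, neither of which suffices alone~\cite{KLS2025}; see also~\cite{Li2026}. For exactly low-rank dynamics with unknown features, the sample complexity is exponential in the rank~\cite{Sekhari2021}. We allow every finite class and use only episodes that start from the initial distribution.

For approximately linear MDPs and approximately Bellman complete classes, the standard guarantees have an error floor, equal to the misspecification times a polynomial in the horizon and the dimension~\cite{Jin2020,Zanette2020,Jin2021}. They are vacuous at constant misspecification. Approximate models and value predictions are known to help in tabular problems~\cite{Feng2019,Golowich2022,Reboul2025}. Closest in aim is the work of Wagenmaker et al.~\cite{Wagenmaker2024}, who reach arbitrary accuracy with an inaccurate simulator. They require a small simulator error, a real system that is itself low rank, and a function class that is Bellman complete for the real system. We need none of these conditions.

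Splitting the true kernel into a model and an error underlies operator splitting value iteration~\cite{Rakhsha2022}. Our expansion in powers of the error also resembles the Mori--Zwanzig expansion~\cite{Chorin2000}, and it represents values through short future trajectories, as in~\cite{Uehara2023}. Hu and Wager~\cite{Hu2023} use importance weights on short windows for off-policy evaluation and obtain an exponent of a similar form from a mixing assumption. Such weights are combined with state abstractions in~\cite{Chaudhari2024}. Our systems need not mix, because only the model error is forgotten along a window. Optimism over a version space follows~\cite{Zanette2020,Jin2021}. The new ingredient is a family of tests with geometrically decreasing tolerances. It certifies a Bellman residual of order $\rho^\ell$ with functions that predict a single step only to relative accuracy $\rho$.

Our contributions are the following.
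\begin{itemize}
    \item We give an exploration strategy with polynomial sample complexity and no error floor, under a general condition on the model set (Theorem~\ref{thm:main}).
    \item We verify this condition for BMDPs, for lower bounds alone, for $\chi^2$ neighborhoods of any finite radius, and for total variation balls of any radius below $1/2$ (Theorems~\ref{thm:bmdp} and~\ref{thm:tv}).
    \item We prove that the exponent~\eqref{eq:alpha} is optimal for BMDPs, and that the conditions $\lambda<\infty$ and radius below $1/2$ are sharp (Theorem~\ref{thm:lower}).
\end{itemize}
These results concern the number of samples. The running time of the method is proportional to $|\Pi|$, and we do not claim that the powers of $H$ and $d$ are optimal.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:method} develops the method and its analysis, and Section~\ref{sec:sets} applies it to concrete model sets. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusions} lists open questions.

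\section{PROBLEM FORMULATION}\label{sec:problem}
We consider a discounted Markov decision process (MDP) with the following components.
\begin{itemize}
    \item \textbf{State and Action Spaces} $\X$ and $\U$ are Polish spaces. We write $z=(x,u)\in\Z:=\X\times\U$.
    \item \textbf{Transition Kernel} $P(z,dx')$ is unknown and belongs to a known model set $\Pset$.
    \item \textbf{Reward Function} $g:\Z\to[0,1]$ is measurable and unknown, and is observed at the visited pairs.
    \item \textbf{Discount Factor} $\gamma\in[1/2,1)$ defines the horizon $H=1/(1-\gamma)$ and the normalized reward $r=(1-\gamma)g$.
    \item \textbf{Initial Distribution} $\nu_0$ is unknown. Every episode starts from $\nu_0$ and runs until the agent ends it.
\end{itemize}
We write $\mu[h]=\int h\,d\mu$ and $(Pv)(z)=\int v(x')P(z,dx')$. A stationary policy $\pi$ induces a Markov kernel $P_\pi$ on $\Z$. Its Q-function, value and occupancy measure are
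\begin{gather*}
    Q^\pi=\sum_{k\ge0}\gamma^kP_\pi^kr,\qquad J(\pi)=(\nu_0\otimes\pi)[Q^\pi],\\
    \mu^\pi=(1-\gamma)\sum_{k\ge0}\gamma^k(\nu_0\otimes\pi)P_\pi^k .
\end{gather*}
Thus $0\le Q^\pi\le1$. For bounded $q$, telescoping gives
\begin{equation}\label{eq:telescoping}
    J(\pi)-(\nu_0\otimes\pi)[q]=H\mu^\pi[r+\gamma P_\pi q-q].
\end{equation}

The agent is given a finite class $\Pi$ of stationary policies and a base policy $\pi_0$ such that each $\pi\in\Pi$ has a density $\omega^\pi=d\pi/d\pi_0\le A$. For finite $\U$, the uniform policy gives $A=|\U|$. If actions have been pruned with Q-bounds as in~\cite{Hulst2025}, and $\Pi$ avoids them, then only the remaining actions count. We assume $\gamma^2A\ge1$. Otherwise $A$ can be increased to $\gamma^{-2}$, which gives $\alpha=2$.

The agent is called \emph{$\epsilon$-optimal} if its output $\hat\pi$ satisfies
\[
    \max_{\pi\in\Pi}J(\pi)-\E J(\hat\pi)\le\epsilon
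\]
for every $P\in\Pset$, $g$ and $\nu_0$. The model set enters our analysis through two assumptions. The first says that it predicts one step to relative accuracy $\rho$.

\begin{assumption}\label{as:width}
    The agent knows $\rho\in(0,1)$ and a class $\F$ of measurable functions $\Z\to[-2,2]$, compact in the supremum norm, with the following property. For every $P\in\Pset$ and measurable $v:\X\to[-1,1]$, some $f\in\F$ satisfies
    \[
        |Pv-f|\le\rho\sqrt{P(v^2)}\quad\text{on }\Z .
    \]
\end{assumption}
Let $N(s)$ be the size of a smallest $s$-net of $\F$. Taking $v=0$ shows that $0\in\F$. By scaling and Jensen's inequality, for every policy $\pi$ and every $h:\Z\to[-c,c]$, some $f\in\F$ satisfies
\begin{equation}\label{eq:approx}
    |P_\pi h-cf|\le\rho\sqrt{P_\pi(h^2)} .
\end{equation}
The second assumption bounds how much there is to explore.

\begin{assumption}\label{as:dim}
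    For a known $d\ge1$, one of the following is known to hold.
    \begin{enumerate}
        \item \textbf{Linear class:} $\F$ lies in a linear space of dimension at most $d$.
        \item \textbf{Domination:} For each $P\in\Pset$, there is a measure $\nu$ of mass at most $d$ with $P(z,\cdot)\le\nu$ for all $z$.
        \item \textbf{Partial domination:} For each $P\in\Pset$, there is a measure $\nu$ of mass at most $d$ such that $(P(z,\cdot)-\nu)_+$ has mass at most $\rho^2$ for all $z$.
    \end{enumerate}
\end{assumption}
The measure $\nu$ need not be known. Throughout, $\tilde O$ hides logarithmic factors and treats $A$ and $\rho$ as constants. It is uniform in $\gamma$.

\section{PROPOSED METHOD}\label{sec:method}
We first build a family of approximate Q-functions from the model set. We then describe the exploration strategy, show what the data certify, and bound the sample complexity.

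\subsection{General Framework}
Using~\eqref{eq:approx} once leaves an error of order $\rho$. We therefore apply it repeatedly to its own error. Fix a depth $\ell\ge1$ and put $B=4(\ell+1)\ge8$. A \emph{hypothesis} is a tuple
\[
    \theta=(\pi,f_0,\dots,f_{\ell-1})\in\Pi\times\F^\ell ,
\]
and we set $f_\ell=0$. For $1\le j\le\ell$, define
\begin{equation}\label{eq:chain}
    \begin{aligned}
        a_0&=r+\gamma f_0, & a_j&=\gamma\rho^jf_j-\rho^{j-1}f_{j-1},\\
        h_0&=a_0, & h_j&=a_j+P_\pi h_{j-1}.
    \end{aligned}
\end{equation}
We call $h_0,\dots,h_\ell$ the residuals of $\theta$. Since $|a_0|\le3$ and $|a_j|\le4$, they are all bounded by $B$. The Q-function and value of the hypothesis are
\[
    Q_\theta=\sum_{j<\ell}\gamma^jh_j,\qquad J_\theta=(\nu_0\otimes\pi)[Q_\theta].
\]
The next lemma shows that the last residual determines the error, and that it can be made geometrically small.

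\begin{lemma}\label{lem:chain}
    Every hypothesis satisfies
    \begin{equation}\label{eq:value_error}
        J(\pi)-J_\theta=H\gamma^\ell\mu^\pi[h_\ell].
    \end{equation}
    For every $\pi\in\Pi$, there is a hypothesis $\theta^\pi$ with policy $\pi$ such that $|h_j|\le2\rho^j$ for $0\le j\le\ell$ and $|J(\pi)-J_{\theta^\pi}|\le(\gamma\rho)^\ell$.
\end{lemma}
\begin{proof}
    For $n\le\ell$, the definition of $a_j$ gives
    \begin{equation}\label{eq:partial_sums}
        \sum_{j\le n}\gamma^ja_j=r+\gamma^{n+1}\rho^nf_n .
    \end{equation}
    Using $P_\pi h_{j-1}=h_j-a_j$ and $f_\ell=0$, we obtain
    \[
        r+\gamma P_\pi Q_\theta-Q_\theta=r+\gamma^\ell h_\ell-\sum_{j\le\ell}\gamma^ja_j=\gamma^\ell h_\ell .
    \]
    Now~\eqref{eq:value_error} follows from~\eqref{eq:telescoping}.

    For the second claim, let $q_0=Q^\pi$. Given $|q_j|\le\rho^j$ with $j<\ell$, use~\eqref{eq:approx} to choose $f_j\in\F$ such that $q_{j+1}:=P_\pi q_j-\rho^jf_j$ is bounded by $\rho^{j+1}$. Put $q_{\ell+1}=P_\pi q_\ell$. Then $q_0-\gamma q_1=a_0$ and
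    \[
        P_\pi(q_{j-1}-\gamma q_j)=q_j-\gamma q_{j+1}-a_j,\quad 1\le j\le\ell .
    \]
    Hence $h_j=q_j-\gamma q_{j+1}$ and $Q_\theta=Q^\pi-\gamma^\ell q_\ell$, which give both bounds.
\end{proof}

The residuals involve the unknown kernel and need not belong to any small function class. However, they are conditional means of observable quantities. Along a trajectory of $\pi$, the sum
\[
    Y_{i,j}=\sum_{k=0}^{j}a_{j-k}(z_{i+k})
\]
satisfies $|Y_{i,j}|\le B$ and $\E[Y_{i,j}\mid z_0,\dots,z_i]=h_j(z_i)$. Similarly, \eqref{eq:chain} and~\eqref{eq:partial_sums} give
\begin{equation}\label{eq:shaped}
    Q_\theta=\sum_{k<\ell}\gamma^kP_\pi^k\tilde r_k,\quad
    \tilde r_k=r+\gamma^{\ell-k}\rho^{\ell-1-k}f_{\ell-1-k}.
\end{equation}

\subsection{Exploration Strategy}
Let $m=0$ in cases 1) and 2) of Assumption~\ref{as:dim}, and $m=\lfloor\ell/2\rfloor$ in case 3). For $\delta\in(0,1)$, set
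\begin{equation}\label{eq:parameters}
    \begin{gathered}
        w=\ell+m,\quad K=A^w\rho^{-2\ell},\quad\tau=1/(100B^2K),\\
        \Lambda=d+\log\frac{4w^2|\Pi|N(\tau)^{\ell+3}}{\delta},\quad T=\lceil50B^3K\Lambda\rceil .
    \end{gathered}
\end{equation}
We will use repeatedly that $T\rho^{2\ell}\ge50B^3A^w\Lambda\ge50B^3Ad$.

The agent first collects $T$ trajectories $z_0,\dots,z_{\ell-1}$ under $\pi_0$. It estimates $J_\theta$ by the sample average $\hat J_\theta$ of
\begin{equation}\label{eq:Jhat}
    \sum_{k<\ell}\gamma^k\,\tilde r_k(z_k)\prod_{i=0}^{k}\omega^\pi(z_i),
\end{equation}
which is unbiased by~\eqref{eq:shaped}.

In each subsequent round $t$, the agent selects a policy $\pi_t$ and runs it until a random time. This time is the sum of two independent variables: one equals $k\ge0$ with probability $(1-\gamma)\gamma^k$, and the other is uniform on $\{0,\dots,\ell-1\}$. The pair $z_0^t$ visited at that time has law
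\[
    \bar\mu_t=\frac1\ell\sum_{i<\ell}\mu^{\pi_t}P_{\pi_t}^i .
\]
The agent then switches to $\pi_0$ and records $z_1^t,\dots,z_w^t$. The weight $W_t^\pi=\prod_{k=1}^w\omega^\pi(z_k^t)\le A^w$ converts this window into a trajectory of any $\pi\in\Pi$ started from $\bar\mu_t$.

For $1\le j\le\ell$, the test functions are
\[
    \Psi_j=\{\gamma\rho^jf-\rho^{j-1}f'+Bf''\mid f,f',f''\in\F\}.
\]
They are bounded by $3B$. For $\psi\in\Psi_j$ and $0\le i\le w-j$, let
\[
    S_t(\theta,\psi,i,j)=\sum_{s<t}W_s^\pi\big(2\psi(z_i^s)Y_{i,j}^s-\psi(z_i^s)^2\big),
\]
where $Y_{i,j}^s$ is computed from $\theta$ on window $s$. The set $\Theta_t$ consists of the hypotheses that satisfy
\begin{equation}\label{eq:tests}
    S_t(\theta,\psi,i,j)\le6T\rho^{2j}\quad\text{for all such }j,\ i,\ \psi .
\end{equation}
Algorithm~\ref{alg:main} selects the most optimistic member of this set. By compactness and continuity, a maximizer exists and can be chosen measurably. If $\Theta_t$ is empty, any hypothesis is used. Each episode has expected length at most $H+2\ell$.

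\begin{algorithm}[!t]
    \caption{Optimistic policy search with geometric tests}
    \label{alg:main}
    \begin{algorithmic}
        \State Set the parameters by~\eqref{eq:parameters}.
        \State Run $\pi_0$ for $T$ episodes and form $\hat J_\theta$ from~\eqref{eq:Jhat}.
        \For{$t=1,\dots,T$}
            \State Form $\Theta_t$ from the tests~\eqref{eq:tests}.
            \State Choose $\theta_t\in\arg\max_{\theta\in\Theta_t}\hat J_\theta$, with policy $\pi_t$.
            \State Run $\pi_t$ to obtain $z_0^t\sim\bar\mu_t$.
            \State Continue with $\pi_0$ and record $z_1^t,\dots,z_w^t$.
        \EndFor
        \State Return $\pi_t$ for a uniformly random $t\in\{1,\dots,T\}$.
    \end{algorithmic}
\end{algorithm}

\subsection{Certification with Observed Data}
For a hypothesis with policy $\pi$, define the seminorms
\[
    \|h\|_{t,i}^2=\sum_{s<t}(\bar\mu_sP_\pi^i)[h^2].
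\]
We first compare the statistics with their conditional means.

\begin{lemma}\label{lem:concentration}
    With probability at least $1-\delta$, the following hold for all $\theta$, $t\le T$, and $j,i,\psi$ as in~\eqref{eq:tests}:
    \begin{gather}
        \big|S_t-\|h_j\|_{t,i}^2+\|h_j-\psi\|_{t,i}^2\big|\le\frac{\|\psi\|_{t,i}^2}{B}+T\rho^{2\ell},\label{eq:conc1}\\
        |\hat J_\theta-J_\theta|\le B(\gamma\rho)^\ell .\label{eq:conc2}
    \end{gather}
\end{lemma}
\begin{proof}
    We use this form of Freedman's inequality~\cite{Freedman1975}. If $X_s\le1/\eta$ are martingale differences, then, with probability at least $1-e^{-\Lambda}$, all partial sums satisfy
    \[
        \sum_sX_s\le\eta\sum_s\E[X_s^2\mid\text{past}]+\Lambda/\eta .
    \]
    It follows from Ville's inequality and $e^x\le1+x+x^2$ for $x\le1$.

    Suppose first that the $\ell+3$ functions defining $\theta$ and $\psi$ lie in a fixed $\tau$-net. The conditional means of the summands of $S_t$ add up to $\|h_j\|_{t,i}^2-\|h_j-\psi\|_{t,i}^2$. Since $|2Y_{i,j}-\psi|\le5B$, each summand is bounded by $15A^wB^2$, and the conditional second moments add up to at most $25A^wB^2\|\psi\|_{t,i}^2$. With $\eta=1/(25A^wB^3)$, the deviation in either direction is at most $\|\psi\|_{t,i}^2/B+T\rho^{2\ell}/2$.

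    Moving arbitrary functions to the net changes $Y_{i,j}$ by at most $B\tau/2$ and $\psi$ by at most $2B\tau$. It therefore changes $2\psi Y_{i,j}-\psi^2$ by at most $19B^2\tau$, and $\psi^2$ by at most $12B^2\tau$. The total effect on~\eqref{eq:conc1} is at most $50TA^wB^2\tau=T\rho^{2\ell}/2$.

    For~\eqref{eq:conc2}, fix $k<\ell$ and put $\sigma=\gamma^{\ell-1-k}\rho^\ell$. The variable $\tilde r_k(z_k)\prod_{i\le k}\omega^\pi(z_i)$ is bounded by $3A^{k+1}$ and has second moment at most $9A^{k+1}$. Take $\eta=\sigma/(9A^{k+1})$. On the net, the sample average deviates from its mean by at most
    \[
        \sigma+\frac{9A^{k+1}\Lambda}{\sigma T}\le\frac{3\sigma}2 ,
    \]
    because $\gamma^2A\ge1$ implies $A^{k+1-\ell}\rho^{2\ell}\le\sigma^2$. Moving to the net adds at most $2\gamma^{\ell-k}A^\ell\tau\le\sigma/2$. Multiplying by $\gamma^k$ and summing over $k$ gives $2\ell\gamma^{\ell-1}\rho^\ell\le B(\gamma\rho)^\ell$.

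    We have used at most $4w^2|\Pi|N(\tau)^{\ell+3}$ one-sided inequalities, so a union bound completes the proof.
\end{proof}

A test sees only the part of $h_j$ that correlates with $\Psi_j$, and no single test bounds the rest. The key observation is that the rest is at most $\rho$ times the preceding residual, measured one step later in the window. This loss matches the rate at which the tolerances decrease, so the tests together bound every residual in full.

\begin{lemma}\label{lem:certificate}
    On the event of Lemma~\ref{lem:concentration}, we have $\theta^\pi\in\Theta_t$ for all $\pi\in\Pi$ and $t\le T$. Moreover, every $\theta\in\Theta_t$ satisfies
    \begin{equation}\label{eq:certificate}
        \|h_j\|_{t,i}^2\le7BT\rho^{2j},\quad0\le j\le\ell,\quad 0\le i\le w-j .
    \end{equation}
\end{lemma}
\begin{proof}
    Write $\|\cdot\|=\|\cdot\|_{t,i}$. For $\theta^\pi$, Lemma~\ref{lem:chain} gives $\|h_j\|^2\le4T\rho^{2j}$. By~\eqref{eq:conc1},
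    \begin{align*}
        S_t&\le2\|\psi\|\|h_j\|-\tfrac78\|\psi\|^2+T\rho^{2\ell}\\
        &\le\tfrac87\|h_j\|^2+T\rho^{2\ell}\le6T\rho^{2j}.
    \end{align*}

    Now let $\theta\in\Theta_t$ and $j\ge1$. Apply~\eqref{eq:approx} to $h_{j-1}$ with $c=B$, and set $\psi_j=a_j+Bf\in\Psi_j$. Then
    \begin{equation}\label{eq:witness}
        |h_j-\psi_j|\le\rho\sqrt{P_\pi(h_{j-1}^2)},
    \end{equation}
    so $\|h_j-\psi_j\|\le\rho\|h_{j-1}\|_{t,i+1}$. Combine the test for $\psi_j$ with~\eqref{eq:conc1} and $\|\psi_j\|^2\le2\|h_j\|^2+2\|h_j-\psi_j\|^2$ to obtain
    \[
        \big(1-\tfrac2B\big)\|h_j\|^2\le\big(1+\tfrac2B\big)\|h_j-\psi_j\|^2+7T\rho^{2j}.
    \]
    Since $(B+2)/(B-2)\le1+1/\ell$ and $B\ge8$, this implies
    \[
        \|h_j\|_{t,i}^2\le\big(1+\tfrac1\ell\big)\rho^2\|h_{j-1}\|_{t,i+1}^2+10T\rho^{2j}.
    \]
    The sum of the indices $i+j$ is preserved, so we can iterate down to $\|h_0\|_{t,i+j}^2\le9T$. The result is $\|h_j\|_{t,i}^2\le10e(\ell+1)T\rho^{2j}\le7BT\rho^{2j}$.
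\end{proof}

\subsection{Sample Complexity}
Lemma~\ref{lem:certificate} controls the residuals under earlier policies. Next, we transfer this control to the selected policy, using the elliptical potential~\cite{Abbasi2011} and its analogue for dominated measures~\cite{Xie2023}. A superscript $t$ refers to $\theta_t$, and $L=\log(1+T)$.

\begin{lemma}\label{lem:transfer}
    On the event of Lemma~\ref{lem:concentration},
    \[
        \frac1T\sum_{t=1}^T\mu^{\pi_t}\big[|h_\ell^t|\big]\le B^2\rho^\ell\sqrt{AdL}.
    \]
\end{lemma}
\begin{proof}
    \emph{Case 1).} Apply~\eqref{eq:witness} in $L^2(\mu^{\pi_t}P_{\pi_t}^{\ell-j})$ for $j=\ell,\dots,1$. Since $\mu^{\pi_t}P_{\pi_t}^i\le\ell\bar\mu_t$ for $i<\ell$, the triangle inequality gives
    \begin{equation}\label{eq:onpolicy}
        \mu^{\pi_t}\big[|h_\ell^t|\big]\le3\rho^\ell+\sqrt\ell\sum_{j=1}^\ell\rho^{\ell-j}\sqrt{\bar\mu_t[(\psi_j^t)^2]} .
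    \end{equation}
    By~\eqref{eq:certificate} and~\eqref{eq:witness},
    \[
        \|\psi_j^t\|_{t,0}\le\|h_j^t\|_{t,0}+\rho\|h_{j-1}^t\|_{t,1}\le2\sqrt{7BT}\rho^j .
    \]
    John's ellipsoid theorem provides a basis $\phi$ of the span of $\F$ such that $\|c^\top\phi\|_\infty\le\|c\|_2\le\sqrt d\,\|c^\top\phi\|_\infty$ for all $c$. Let $M_t=\bar\mu_t[\phi\phi^\top]\preceq I$ and $G_t=I+\sum_{s<t}M_s$. Writing $\psi_j^t=c^\top\phi$, we have
    \[
        c^\top G_tc\le9dB^2+28BT\rho^{2j}\le29BT\rho^{2j}.
    \]
    It follows that $\bar\mu_t[(\psi_j^t)^2]\le29BT\rho^{2j}\operatorname{tr}(G_t^{-1}M_t)$. As $x\le2\log(1+x)$ on $[0,1]$,
    \[
        \sum_t\operatorname{tr}(G_t^{-1}M_t)\le2\log\det G_{T+1}\le2dL .
    \]
    By Cauchy--Schwarz, the average of~\eqref{eq:onpolicy} is at most $(3+\ell^{3/2}\sqrt{58BdL})\rho^\ell\le B^2\rho^\ell\sqrt{dL}$.

    \emph{Cases 2) and 3).} Split $P=P'+P''$ with $P'(z,\cdot)=P(z,\cdot)\wedge\nu$. In both cases, the choice of $m$ ensures that $(P''_\pi)^{m+1}$ has mass at most $\rho^\ell$. Define
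    \[
        \mu_t'=(1-\gamma)\,\nu_0\otimes\pi_t+\gamma\mu^{\pi_t}P'_{\pi_t}.
    \]
    Then $\mu^{\pi_t}=\mu_t'+\gamma\mu^{\pi_t}P''_{\pi_t}$. Iterating this identity and using $P''\le P$ gives
    \begin{equation}\label{eq:split}
        \mu^{\pi_t}\big[|h_\ell^t|\big]\le(m+1)\mu_t'[e_t]+B\rho^\ell ,
    \end{equation}
    where $e_t=\frac1{m+1}\sum_{i=0}^mP_{\pi_t}^i|h_\ell^t|\le B$. Jensen's inequality and~\eqref{eq:certificate} give $\|e_t\|_{t,0}^2\le7BT\rho^{2\ell}$.

    Every $\mu_t'$ is dominated by $\xi=A(\nu_0+\nu)\otimes\pi_0$, which has mass at most $2Ad$. Let $M_t=d\mu_t'/d\xi\le1$ and $G_t=1+\sum_{s<t}M_s$. Since $\mu_s'\le\mu^{\pi_s}\le\ell\bar\mu_s$,
    \[
        \xi[G_te_t^2]\le2AdB^2+7\ell BT\rho^{2\ell}\le2B^2T\rho^{2\ell}.
    \]
    Also, $\sum_tM_t^2/G_t\le2L$ pointwise. Hence
    \begin{align*}
        \sum_t\mu_t'[e_t]&\le\Big(\sum_t\xi[M_t^2/G_t]\sum_t\xi[G_te_t^2]\Big)^{1/2}\\
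        &\le BT\rho^\ell\sqrt{8AdL}.
    \end{align*}
    Inserting this in~\eqref{eq:split}, with $m+1\le B/4$ and $B\ge8$, proves the claim.
\end{proof}

Combining the lemmas gives our main result.

\begin{theorem}\label{thm:main}
    Let Assumptions~\ref{as:width} and~\ref{as:dim} hold. For every $\ell\ge1$, Algorithm~\ref{alg:main} uses $2T$ episodes and, with probability at least $1-\delta$,
    \begin{equation}\label{eq:main}
        \max_{\pi\in\Pi}J(\pi)-\frac1T\sum_{t=1}^TJ(\pi_t)\le2HB^2(\gamma\rho)^\ell\sqrt{AdL}.
    \end{equation}
    Suppose further that $\log N(s)\le Ds^{-p}\log^2(3/s)$ for $0<s\le1$ and a constant $p\ge0$. Then, for every $\epsilon\in(0,1)$, a suitable choice of $\ell$ and $\delta$ makes the algorithm $\epsilon$-optimal with
    \[
        \tilde O\Big((d+D+\log|\Pi|)\big(H\sqrt d/\epsilon\big)^{(1+p)\alpha}\Big)
    \]
    episodes. In cases 1) and 2), $\alpha$ is given by~\eqref{eq:alpha}. In case 3), it is given by~\eqref{eq:alpha} with $A^{3/2}$ in place of $A$.
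\end{theorem}
\begin{proof}
    Work on the event of Lemma~\ref{lem:concentration} and fix $\pi\in\Pi$. Since $\theta^\pi\in\Theta_t$, we have $\hat J_{\theta^\pi}\le\hat J_{\theta_t}$. Lemma~\ref{lem:chain} and~\eqref{eq:conc2} then give
    \begin{align*}
        J(\pi)&\le J_{\theta_t}+(2B+1)(\gamma\rho)^\ell\\
        &\le J(\pi_t)+H\gamma^\ell\mu^{\pi_t}\big[|h_\ell^t|\big]+(2B+1)(\gamma\rho)^\ell .
    \end{align*}
    Averaging over $t$ and applying Lemma~\ref{lem:transfer} yields~\eqref{eq:main}.

    Take $\delta=\epsilon/2$ and the least $\ell$ for which the right side of~\eqref{eq:main} is at most $\epsilon/2$. Values lie in $[0,1]$, so the algorithm is $\epsilon$-optimal. Since $B$ and $L$ grow at most linearly in $\ell$, and $\gamma\rho\le\rho<1$, this $\ell$ exists and is logarithmic in the problem parameters. Both $B$ and $L$ are nondecreasing in $\ell$, so minimality gives
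    \[
        (\gamma\rho)^{-(\ell-1)}\le4HB^2\sqrt{AdL}/\epsilon .
    \]
    In each case, $K\le(\gamma\rho)^{-\alpha\ell}$ for the stated $\alpha$. Thus $K=\tilde O((H\sqrt d/\epsilon)^\alpha)$, and~\eqref{eq:parameters} gives $T=\tilde O((d+D+\log|\Pi|)K^{1+p})$.
\end{proof}

\section{PRACTICAL MODEL SETS}\label{sec:sets}
We now verify the assumptions for concrete model sets. Let $E$ be a linear space of bounded measurable functions on $\Z$. A kernel $P^\circ$ \emph{has features in} $E$ if $P^\circ v\in E$ for all bounded measurable $v$. The \emph{rank} of $P^\circ$ is the smallest dimension of such a space, which equals the dimension of the span of the measures $P^\circ(z,\cdot)$. A probability kernel with features in a known finite-dimensional space is the kernel of a linear MDP~\cite{Jin2020}.

A nonnegative kernel $P^\circ$ of rank $d$ and mass at most one satisfies
\begin{equation}\label{eq:spanner}
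    P^\circ(z,\cdot)\le2\sum_{i=1}^dP^\circ(z_i,\cdot)\quad\text{for all }z
\end{equation}
for suitable $z_1,\dots,z_d$. Indeed, choose $d$ of these measures whose absolute determinant, in a basis of their span, is at least half the supremum, and apply Cramer's rule~\cite{Awerbuch2008}.

\subsection{Bounded-Parameter MDPs}
A BMDP is a model set $\{P\mid\Plo\le P\le\Pup\}$ with known bounds. In general spaces, the inequalities are between nonnegative measures on $\X$. Its \emph{ratio} is at most $\lambda>1$ if $\Pup\le\lambda\Plo$.

\begin{theorem}\label{thm:bmdp}
    In each of the following settings, with $\rho\in(0,1)$, Algorithm~\ref{alg:main} is $\epsilon$-optimal with the number of episodes in~\eqref{eq:headline}--\eqref{eq:alpha}.
    \begin{enumerate}
        \item \textbf{Intervals:} $\Pset$ is a BMDP of ratio at most $\lambda$, the rank of $\Plo$ is $d$, and $\rho=(\lambda-1)/(\lambda+1)$.
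        \item \textbf{Lower bounds only:} Every $P\in\Pset$ satisfies $P\ge\Plo$, where $\Plo$ is known and has rank $d$, and $\Plo(z,\X)\ge1-\rho^2$ for all $z$.
        \item \textbf{Bounded divergence:} For each $P\in\Pset$, some probability kernel $P^\circ$ with features in a known $d$-dimensional space satisfies $\chi^2(P^\circ(z,\cdot)\,\|\,P(z,\cdot))\le\rho^2/(1-\rho^2)$ for all $z$.
    \end{enumerate}
\end{theorem}
\begin{proof}
    Let $\F$ be the supremum-norm ball of radius $2$ in the feature space. Case 1) of Assumption~\ref{as:dim} holds and $N(s)\le(1+4/s)^d$, so we can take $D=O(d)$ and $p=0$. By Theorem~\ref{thm:main}, it remains to check Assumption~\ref{as:width}.

    For intervals, take $f=(1+\rho)\Plo v$. The density of $(1+\rho)\Plo$ with respect to $P$ lies in $[1-\rho,1+\rho]$. Thus $|Pv-f|\le\rho P|v|\le\rho\sqrt{P(v^2)}$.

    For lower bounds, take $f=\Plo v$. The measure $P-\Plo$ is dominated by $P$ and has mass at most $\rho^2$, so Cauchy--Schwarz applies.

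    For bounded divergence, take $f=cP^\circ v$ with $c=1-\rho^2$. We have
    \[
        \int\Big(1-c\frac{dP^\circ}{dP}\Big)^2dP=1-2c+c^2(1+\chi^2)\le\rho^2,
    \]
    and Cauchy--Schwarz applies again.
\end{proof}

In these settings, $\F$ is convex. For a fixed policy, $\hat J_\theta$ and every $S_t$ are affine in $(f_0,\dots,f_{\ell-1})$. Each round of Algorithm~\ref{alg:main} therefore consists of one convex program in $d\ell$ variables per policy.

The next result allows unknown features, as arise from an unknown physical parameter with finitely many values. It also covers bounds of arbitrary rank.

\begin{proposition}\label{prop:extensions}
    Suppose that each $P\in\Pset$ satisfies $\Plo\le P\le\lambda\Plo$ for some kernel $\Plo$, and let $\rho=(\lambda-1)/(\lambda+1)$. Theorem~\ref{thm:main} applies, in case 2), in both of the following settings.
    \begin{enumerate}
        \item $\Plo$ is unknown and has features in one of $n$ known spaces of dimension $d_0$. Here $d=2\lambda d_0$, $D=O(d_0+\log n)$ and $p=0$.
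        \item $\Z$ is finite and $\Plo$ is known. Here $d=\lambda\sum_{x'}\max_z\Plo(z,x')$, $D=O(d^2\log^2(2|\Z|))$ and $p=2$.
    \end{enumerate}
\end{proposition}
\begin{proof}
    As before, $f=(1+\rho)\Plo v$ satisfies the inequality in Assumption~\ref{as:width}. In the first setting, let $\F$ be the union of the $n$ balls of radius $2$. Domination follows from~\eqref{eq:spanner}.

    In the second setting, let $\F=\{(1+\rho)\Plo v\mid |v|\le1\}$ and $\nu(x')=\lambda\max_z\Plo(z,x')$. Then $P\le\nu$. Moreover, $(\Plo v)(z)$ is the mean of $d\,\Plo(z,x')v(x')/\nu(x')\in[-d,d]$ under $x'\sim\nu/d$. By Hoeffding's inequality and a union bound, some sample of $k=O(d^2s^{-2}\log(2|\Z|))$ points approximates all these means within $s/8$. Rounding $v$ at these points to multiples of $s/(8d)$ adds at most $s/8$. Thus $\F$ is covered by $(|\X|\cdot O(d/s))^k$ balls of radius $s/2$. Since $d\le\lambda|\X|$, the bound on $D$ follows.
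\end{proof}

\subsection{Total Variation Balls}
Misspecification is usually measured in the total variation distance $\TV(\mu,\mu')=\sup_C|\mu(C)-\mu'(C)|$. A ball in this distance need not give a positive lower bound on any transition probability. We replace the linear predictor by an optimistic backup over the ball, regularized by a second moment.

\begin{theorem}\label{thm:tv}
    Fix $\kappa\in(0,1/2)$ and a known $d$-dimensional space $E$. Suppose that for each $P\in\Pset$, some probability kernel $P^\circ$ with features in $E$ satisfies $\TV(P(z,\cdot),P^\circ(z,\cdot))\le\kappa$ for all $z$. Then Algorithm~\ref{alg:main} is $\epsilon$-optimal with the number of episodes in~\eqref{eq:headline}, where $\alpha$ is replaced by
    \[
        2+\frac{4\log A}{\log(1/(2\kappa))} .
    \]
\end{theorem}
\begin{proof}
    Put $\rho_0=\sqrt{2\kappa}$, $\rho=(2\kappa)^{3/8}$ and $\zeta=\rho-\rho_0\in(0,1)$. Since $\kappa\le\rho^2$, \eqref{eq:spanner} gives case 3) of Assumption~\ref{as:dim}, with $2d$ in place of $d$. The corresponding exponent in Theorem~\ref{thm:main} is at most $2+\frac32\log A/\log(1/\rho)$, which is the stated value. It remains to construct $\F$ with $D=O(d)$ and $p=0$.

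    Let $\Gamma=\{0\}\cup\{\pm(1-\zeta)^k\mid k\ge0\}$, and let $y$ be the identity function on $\Gamma$. For a law $\mathsf p$ on $\Gamma$, define
    \[
        F(\mathsf p)=\sup\big\{\mathsf q[y]-\rho_0\sqrt{\mathsf q[y^2]}\ \big|\ \TV(\mathsf q,\mathsf p)\le\kappa\big\}.
    \]
    Any two laws $\mathsf q,\mathsf q'$ in this ball are within $2\kappa$ of each other. Applying Cauchy--Schwarz to the positive and negative parts of their difference gives
    \[
        |\mathsf q[y]-\mathsf q'[y]|\le\rho_0\big(\sqrt{\mathsf q[y^2]}+\sqrt{\mathsf q'[y^2]}\big).
    \]
    Consequently, every $\mathsf q$ in the ball satisfies
    \begin{equation}\label{eq:backup}
        |\mathsf q[y]-F(\mathsf p)|\le\rho_0\sqrt{\mathsf q[y^2]}.
    \end{equation}

    Let $\F$ be the closure of the set of functions $z\mapsto F(\mathsf p_z)$, where each $\mathsf p_z$ is a law on $\Gamma$ and each of its point masses, as a function of $z$, lies in $E$. Given $|v|\le1$, round $v$ toward zero to a function $\tilde v$ with values in $\Gamma$. Then $|\tilde v|\le|v|$ and $|v-\tilde v|\le\zeta|v|$. Let $\mathsf p_z$ be the law of $\tilde v$ under $P^\circ(z,\cdot)$. Its law under $P(z,\cdot)$ is within $\kappa$ of $\mathsf p_z$, so~\eqref{eq:backup} gives
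    \[
        |(Pv)(z)-F(\mathsf p_z)|\le(\zeta+\rho_0)\sqrt{P(v^2)(z)} .
    \]
    This is the inequality in Assumption~\ref{as:width}.

    To cover $\F$, we use two continuity properties, for $\sigma\in(0,1/2]$. First, suppose $\TV(\mathsf p,\mathsf p')\le\sigma$. Moving any $\mathsf q$ in the ball around $\mathsf p$ a fraction $\sigma/(\kappa+\sigma)$ of the way to $\mathsf p'$ puts it in the ball around $\mathsf p'$, and changes it by at most $\sigma$. Hence $|F(\mathsf p)-F(\mathsf p')|\le2\sigma+\sqrt\sigma$.

    Second, merging all mass of $\mathsf p$ on $\{|y|<\sigma\}$ into $0$ changes $F(\mathsf p)$ by at most $2\sigma$. For one direction, apply the merging map to $\mathsf q$. For the other, apply the kernel that spreads the mass at $0$ according to $\mathsf p(\cdot\mid|y|<\sigma)$ and fixes all other points. Neither operation increases total variation distances, and both move points by less than $\sigma$.

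    There are $k=O(\zeta^{-1}\log(1/\sigma))$ points of $\Gamma$ with $|y|\ge\sigma$. By the two properties, specifying their masses within $\sigma/k$ determines $F$ within $7\sqrt\sigma$. Each mass lies in the unit ball of $E$. Taking $\sigma=(s/14)^2$ gives $\log N(s)=O(dk\log(k/\sigma))=O(d\log^2(3/s))$, as required.
\end{proof}

\section{LOWER BOUND}\label{sec:lower}
We now show that the exponent~\eqref{eq:alpha} is optimal. The construction is a combination lock with hidden state labels, a device also used in~\cite{Sekhari2021,Jia2023,KLS2025}. In our lock, the intervals allow a hidden sign to be passed on with correlation $\rho$ per step.

\begin{theorem}\label{thm:lower}
    Let $\rho\in(0,1]$, and let $A\ge2$ and $\ell,k\ge1$ be integers with $A^\ell\ge7200$. There are a finite BMDP with $A$ actions and a policy class $\Pi$ with the following properties. The bounds are $(1\pm\rho)P^\circ$ for a kernel $P^\circ$ of rank $\ell+1$, the reward and the initial distribution are known, and $\log|\Pi|=kA\ell^2\log A$. Every agent that uses
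    \[
        n\le k(A/\rho^2)^\ell/1800
    \]
    episodes has $\max_{\pi\in\Pi}J(\pi)-\E J(\hat\pi)\ge(\gamma\rho)^\ell/5$ for some model in the set. This holds even if $\hat\pi$ may lie outside $\Pi$.
\end{theorem}
\begin{proof}
    \emph{Construction.} Let $M=kA\ell$, and let $M'$ be a large integer. Layer $j\in\{0,\dots,\ell-1\}$ consists of the states $(j,c,o,\sigma)$, with context $c\in\{1,\dots,M\}$, label $o\in\{1,\dots,M'\}$ and $\sigma=\pm1$. Layer $\ell$ consists of two absorbing states $\oplus$ and $\ominus$. The reward is one at $\oplus$ and zero elsewhere. The initial state is uniform on layer $0$. From layers below $\ell$, the kernel $P^\circ$ moves uniformly to the next layer. The class $\Pi$ consists of all deterministic policies that depend only on $(j,c)$.

    Draw $\pi^\star\in\Pi$ and signs $\chi(j,c,o)$ independently and uniformly. Define $b=1$ on layer $0$, $b(j,c,o,\sigma)=\sigma\chi(j,c,o)$ on layers $1,\dots,\ell-1$, and $b(\oplus)=1$, $b(\ominus)=-1$. For $x$ in a layer below $\ell$, let
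    \[
        P(z,x')=P^\circ(z,x')\big(1+\rho\,b(x)b(x')\mathbf 1\{u=\pi^\star(x)\}\big).
    \]
    Since $b$ is balanced on each of the layers $1,\dots,\ell$, this is a kernel in the BMDP. If $b_\ell$ denotes the sign of the absorbing state reached, then $J(\pi)=\gamma^\ell(1+\E^\pi b_\ell)/2$. In particular, $J(\pi^\star)=\gamma^\ell(1+\rho^\ell)/2$.

    \emph{An idealized experiment.} Let $n_0=\lceil k\rho^{-2\ell}\rceil$. We may assume that the agent runs $n$ complete episodes. Append $4n_0$ episodes of $\hat\pi$, for a total of $n_1=n+4n_0\le n_0A^\ell/900$. Call an episode \emph{matched} if its first $\ell$ actions agree with $\pi^\star$, and let $G$ be the number of matched episodes.

    A transition into one of the layers $1,\dots,\ell-1$ can be generated as follows. Draw the next sign $b$, draw $(c,o)$ uniformly and independently, and set $\sigma=b\chi(j,c,o)$. In the idealized experiment, $\chi(j,c,o)$ is drawn afresh at every visit. The two experiments can be coupled to agree unless a triple $(j,c,o)$ is repeated, which has probability at most $\ell n_1^2/M'$.

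    In the idealized experiment, the states before absorption are independent and uniform, and carry no information about the signs. Given $\pi^\star$ and everything observed before absorption, $b_\ell$ therefore has mean $\rho^\ell$ in a matched episode and mean zero otherwise. Let $\mathbb P_1$ be the resulting joint law of $\pi^\star$ and the transcript. Let $\mathbb P_0$ be the law obtained when every $b_\ell$ is a fair sign.

    \emph{Matched episodes are rare.} Under $\mathbb P_0$, the transcript is independent of $\pi^\star$. Fix $k$ episodes, and let $R$ be the number of distinct pairs $(j,c)$ that they visit. Given the transcript, they are all matched with probability at most $A^{-R}$. The contexts are independent and uniform, and each repeats an earlier one in its layer with conditional probability at most $k/M$. Therefore
    \[
        \E_0A^{-R}\le(1/A+k/M)^{k\ell}\le(eA^{-\ell})^k .
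    \]
    Markov's inequality for $\binom Gk$ now gives
    \[
        \mathbb P_0(G\ge n_0)\le\frac{\binom{n_1}k}{\binom{n_0}k}(eA^{-\ell})^k\le\Big(\frac{e^2n_1}{n_0A^\ell}\Big)^k .
    \]

    The likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ is the product of $1+\rho^\ell b_\ell$ over the matched episodes. Stop after the $n_0$-th matched episode, or at the end if there are fewer. The stopped ratio has second moment at most $(1+\rho^{2\ell})^{n_0}\le e^{2k}$, and the event $\{G\ge n_0\}$ is decided at the stopping time. By Cauchy--Schwarz,
    \[
        \mathbb P_1(G\ge n_0)\le(e^4/900)^{k/2}\le1/4 .
    \]

    \emph{Conclusion.} If $G<n_0$, at most a quarter of the appended episodes are matched. Under $\mathbb P_1$, the expected matched fraction is thus at most $1/2$, and the average of $b_\ell$ over these episodes has mean at most $\rho^\ell/2$. Choose $M'$ so that $2\ell n_1^2/M'\le\rho^\ell/10$. In the original experiment, this mean is then at most $3\rho^\ell/5$. Hence $\E[J(\pi^\star)-J(\hat\pi)]\ge(\gamma\rho)^\ell/5$ on average over $(\pi^\star,\chi)$, and therefore for some fixed model.
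\end{proof}

The theorem has three consequences.

First, fix $\rho<1$. For small $\epsilon$, take the largest $\ell$ with $(\gamma\rho)^\ell>5\epsilon$. The BMDP has ratio $(1+\rho)/(1-\rho)$ and rank $d=O(\log(1/\epsilon))$, and every $\epsilon$-optimal agent needs
\[
    \Omega\big(\epsilon^{-\alpha}\log|\Pi|\,/\log^2(1/\epsilon)\big)
\]
episodes. On the same BMDP, Theorem~\ref{thm:bmdp} gives $\tilde O(H^\alpha\epsilon^{-\alpha}\log|\Pi|)$. For each fixed $\gamma$, the two bounds agree up to logarithms. Thus no bound that is polynomial in $d$ can have a smaller exponent of $1/\epsilon$.

Second, let $\rho=1$, $k=1$ and $\epsilon=1/20$. Then $\ell=\Theta(H)$, $d=O(H)$ and $\log|\Pi|=O(H^2)$, while $A^{\Omega(H)}$ episodes are needed. The intervals $[0,2P^\circ]$ therefore do not permit polynomial sample complexity, although intervals of every finite ratio do.

Third, all the hard models are within total variation distance $\rho/2$ of $P^\circ$. Taking $\rho=1$ shows that the threshold $1/2$ in Theorem~\ref{thm:tv} is sharp. Taking $\rho=2\kappa$ and $\gamma\to1$ shows that the excess of its exponent over $2$ is optimal up to a factor of four.

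\section{CONCLUSIONS AND FUTURE WORK}\label{sec:conclusions}
We have shown that a bounded uncertainty model of constant width makes policy search sample-efficient at every accuracy, for any finite policy class and any state space. For BMDPs of a given ratio, we determined the worst-case exponent of the sample complexity. For total variation balls, we determined the radius at which polynomial sample complexity ends.

The optimal powers of the horizon and the rank remain open, as does the exact exponent for total variation balls. Our model sets constrain the full next-state distribution, so deterministic continuous systems require a different treatment. For applications, the main question is whether the enumeration of $\Pi$ can be replaced by a small number of calls to a policy optimization routine.

\end{document}
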